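Claude

*Autonomous unpublished manuscript*

LETTER TO THE EDITOR

# Exact free energy of the pseudoinverse neural network for a class of correlated and linearly dependent patterns

**Abstract.** We obtain an explicit formula for the free energy of the pseudoinverse network at every positive temperature and every load $0<\alpha<1$, the load being the rank of the patterns per neuron. The patterns may be correlated, linearly dependent and arbitrarily numerous. We assume that the vectors of bits presented to different neurons are independent and identically distributed, and that after whitening a typical one has nearly the root mean square length and is nearly orthogonal to all the others. The free energy then depends on the patterns only through $\alpha$, and in zero field it has a single transition, of first order. For independent unbiased patterns we also show that below this transition the Gibbs measure is carried by the pure retrieval states, and that these states have exponentially long lifetimes at all temperatures below the metastability temperature of Kanter and Sompolinsky.

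The pseudoinverse learning rule of Personnaz *et al* [19] was designed to store correlated patterns, which the Hebb rule handles poorly. Diederich and Opper [7] showed how to compute its couplings by a local algorithm. Berryman *et al* [5] proved that this algorithm converges to the projection onto the span of the patterns even when they are linearly dependent. One of their motives was to prepare the way for a rigorous statistical mechanics of the network.

Kanter and Sompolinsky [13] derived a mean-field theory of the network, without proof, for uncorrelated random patterns. The interpolation argument of Agliari *et al* [2] assumes replica symmetry, and Xie [21] determines the ground states for independent unbiased patterns. Free energies at all temperatures have recently been obtained, as variational principles, for the Hopfield model [3, 6], the spherical perceptron [17] and spin glasses with Haar-distributed eigenvectors [16]. For the last class a replica-symmetric formula is known at high temperature [11]. These results do not give the phase diagram of the pseudoinverse network. In particular, a Haar-distributed subspace contains no spin configuration at all.

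Does the mean-field theory remain exact at low temperature and high load, and does it describe the patterns for which the rule was intended? Neither is evident. The couplings are frustrated, so a spin-glass phase might intervene. Also, universality theorems such as that of Montanari and Saeed [15] assume a central limit theorem for each admissible linear combination of the data, and dependent patterns can have a great many non-Gaussian combinations.

We will answer both questions affirmatively, under two conditions which involve only one or two neurons at a time. The main step is a central limit theorem which holds for an arbitrary random combination of the patterns, once we condition on a very noisy observation of it. This gives an upper bound on the partition function, and the presence of a stored pattern makes the bound sharp. Finally, for independent patterns we will identify the equilibrium states and follow them into the metastable region.

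Let $J$ be the orthogonal projection onto the span of $\xi^1,\ldots,\xi^p\in\{\pm1\}^N$. The Hamiltonian is

$$\mathscr H=-\tfrac12\sum_{i,j}J_{ij}S_iS_j=-\tfrac12N+\tfrac12\,S\cdot(I-J)S\qquad S_i=\pm1. \tag{1}$$

We write $G$ for its Gibbs measure at inverse temperature $\beta$, and $m^\mu=N^{-1}\xi^\mu\cdot S$ for the overlaps.

Neuron $i$ receives the vector $\zeta_i=(\xi_i^1,\ldots,\xi_i^p)$. We take the $\zeta_i$ to be independent copies of a random vector $\zeta$, whose length $p$ and law may depend on $N$. Let $C=\mathbb E\zeta\zeta^T$ have rank $q$ and pseudoinverse $C^+$, and let $\zeta'$ be another independent copy. We assume that $q/N\to\alpha\in(0,1)$ and that, for every $\delta>0$,

$$\mathbb P(|\zeta\cdot C^+\zeta-q|>\delta q)\to0\qquad\quad N\,\mathbb P(|\zeta\cdot C^+\zeta'|>\delta q)\to0. \tag{2}$$

We have $\zeta\cdot C^+\zeta'=\sum_lg_l(\zeta)g_l(\zeta')$ for any orthonormal basis $\{g_l\}$ of the span of the random variables $\zeta^\mu$. Thus (2) depends only on this span.

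As a first example, let each pattern after the first be a noisy copy of an earlier one: $\zeta^\mu=\eta^\mu\zeta^{\nu(\mu)}$, where the $\eta^\mu$ are independent signs with means $\theta_\mu$ bounded away from $\pm1$. A basis consists of $\zeta^1$ and the variables $\zeta^{\nu(\mu)}(\eta^\mu-\theta_\mu)(1-\theta_\mu^2)^{-1/2}$, so (2) follows from the law of large numbers and Azuma's inequality. This covers Markov chains and hierarchies of patterns. Taking $\zeta^1=1$ and then discarding it, which does not affect (2), gives independent biased patterns.

As a second example, attach each neuron to a uniformly random point of $\{\pm1\}^n$, and store every Boolean function computed by a decision tree of depth at most $d$, where $1\le d\le n/10$. These patterns can outnumber every power of $N$. A basis consists of the $q\ge10^d$ monomials of degree at most $d$. Hence $\zeta\cdot C^+\zeta=q$, and Bonami's inequality $\mathbb E(\zeta\cdot C^+\zeta')^4\le9^dq^2$ gives (2).

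Measuring energy from the ground state, and applying a field along pattern $\mu$, we define

$$Z^\mu(\beta,h)=\sum_S\exp\left[-\tfrac12\beta\,S\cdot(I-J)S+h\,\xi^\mu\cdot S\right]. \tag{3}$$

Let $s(m)$ be the entropy of a spin with mean $m$, and put

$$\Psi(c)=\tfrac12\min_{0<j<1}[cj+D(j)]\qquad D(j)=(1-\alpha)\log\frac{1-\alpha}{j}+\alpha\log\frac{\alpha}{1-j} \tag{4}$$

$$\Phi(m)=s(m)-\Psi(\beta(1-m^2))\qquad \mathscr P(\beta,h)=\max_{|m|\le1}[\Phi(m)+hm]. \tag{5}$$

*Theorem 1.* Let the $\zeta_i$ be independent and identically distributed, let $q/N\to\alpha\in(0,1)$, and assume (2). Then for every $\beta>0$ and every real $h$,

$$\max_\mu\left|N^{-1}\log Z^\mu(\beta,h)-\mathscr P(\beta,h)\right|\to0\quad\text{in probability.}$$

Before proving this we read off the phase diagram. The minimiser in (4) is the root in $(0,1)$ of $cj(1-j)=1-\alpha-j$. The quantity $u(c)=cj=2c\Psi'(c)$ therefore satisfies

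$$c=\frac{u(1-u)}{1-\alpha-u}\qquad\frac{d\log c}{d\log u}=1+\frac{\alpha u}{(1-u)(1-\alpha-u)}. \tag{6}$$

So $u$ increases strictly from $0$ to $1-\alpha$, and $\Psi$ increases from $0$ to $\infty$. The critical points of $\Phi$ solve the mean-field equation $m=\tanh(\beta jm)$ of [13], with $c=\beta(1-m^2)$.

For $0<m<1$ define

$$A=\frac{\tanh^{-1}m}{m}=\sum_{n\ge0}\frac{m^{2n}}{2n+1}\qquad B=1-(1-m^2)A=\sum_{n\ge1}\frac{2m^{2n}}{4n^2-1}. \tag{7}$$

Then $\Phi'(m)=m(\beta j-A)$. Substituting $A/\beta$ into the quadratic for $j$ shows that $\Phi'$ has the sign of $1-\alpha/B-A/\beta$. By (7), $dA/dB$ is a weighted mean of the numbers $n-\frac12$, with weights which shift to larger $n$ as $m$ grows. Hence $\alpha/B+A/\beta$ is a strictly convex function of $B\in(0,1)$, and it diverges at both ends. Define the metastability temperature by

$$1/\beta_M=\max_{0<m<1}(1-\alpha/B)/A. \tag{8}$$

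For $\beta\le\beta_M$, $\Phi$ decreases strictly on $[0,1]$. For $\beta>\beta_M$ it has exactly two local maxima there, $0$ and $m_+$, with $\Phi''(m_+)<0$ and $m_+^2\ge B>\alpha$.

The difference $\Phi(m_+)-\Phi(0)$ has the positive $\beta$-derivative $[u(\beta)-u(\beta(1-m_+^2))]/2\beta$. It is negative near $\beta_M$. It is positive for large $\beta$, because $\Phi(1)-\Phi(0)=\Psi(\beta)-\log2$. It therefore vanishes at a unique $\beta_c>\beta_M$, and $\mathscr P(\beta,0)$ is analytic except at $\beta_c$, where its derivative jumps.

*Theorem 2.* Make the assumptions of theorem 1 and fix $\delta>0$. The following hold with probability tending to one.

($a$) If $\beta<\beta_c$, then $G(\max_\mu|m^\mu|>\delta)$ is exponentially small in $N$.

($b$) If $\beta>\beta_c$, then $G(|m^\mu-m_+|\le\delta)\ge e^{-o(N)}$ for all $\mu$ simultaneously. Thus every pattern has a retrieval state with the equilibrium free energy.

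Let $R_\mu(\delta)$ be the set of configurations with $|m^\mu-m_+|\le\delta$ and $|m^\nu|\le\delta$ for all $\nu\ne\mu$.

*Theorem 3.* Let all the bits $\xi_i^\mu$ be independent and unbiased, let $p/N\to\alpha\in(0,1)$, and fix $\delta>0$ and $\beta$. For some $b>0$ the following hold with probability tending to one.

($a$) If $\beta>\beta_c$, the union of the $2p$ sets $\pm R_\mu(\delta)$ has Gibbs measure at least $1-e^{-bN}$.

($b$) If $\beta>\beta_M$, every $R_\mu(\delta)$ has a subset $R'_\mu$ which contributes $e^{N\Phi(m_+)+o(N)}$ to (3) at $h=0$. Single-spin heat-bath dynamics started from $G(\cdot\,|R'_\mu)$ stays in $R'_\mu$ for $e^{bN}$ steps with probability at least $1-e^{-bN}$.

We begin the proofs with some facts about Gaussian integrals. Below, $b$ and $K$ denote positive constants independent of $N$, and an event is *overwhelmingly likely* if its probability is at least $1-e^{-bN}$ for large $N$.

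Let $v\in\mathbb R^q$ be a random vector with finitely many values, $v'$ an independent copy, and $M=q\,\mathbb Evv^T$. We call $v$ *diffuse* if, for some $\varepsilon_N\to0$ and every value of $v$,

$$\big||v|-1\big|\le\varepsilon_N\qquad q\,\mathbb E_{v'}|v\cdot v'|^3\le\varepsilon_N\qquad\|M\|\le K\qquad\operatorname{tr}(M-I)^2\le\varepsilon_Nq. \tag{9}$$

Our estimates will be uniform over all such laws with given $K$ and $\varepsilon_N$. If $v$ is diffuse, so is $v/|v|$. By Schur's test the kernel $(v\cdot v')^3$ has operator norm at most $\varepsilon_N/q$. Equivalently, for every three-index tensor $T$,

$$\mathbb E\langle T,v^{\otimes3}\rangle^2\le\varepsilon_N|T|^2/q \tag{10}$$

where $|\cdot|$ always denotes the Euclidean norm.

Fix $k\ge1$ and let $\gamma$ be the standard Gaussian measure on $q\times k$ matrices. For a function $F$ on $\mathbb R^k$, let $\hat F(a,\Sigma)$ be its Gaussian average with mean $a$ and covariance $\Sigma$. We use Eldan's stochastic localisation [9] in the form given in [8]. Its use to control covariances at a small cost in entropy is due to Eldan [10]; here we must control third moments as well.

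*Lemma.* Let $v$ be diffuse with $|v|=1$, let $F$ be bounded and continuous, and fix $\tau>0$. Let $x$ be a random $q\times k$ matrix with a bounded density relative to $\gamma$ (the bound may depend on $N$) and with $\mathbb E|x|^2=O(q)$. Put $Y=tx+W_t$, where $W$ is a standard Brownian motion and $x,W,v$ are independent. Let $a$ and $\Omega$ be the mean and covariance of $x$ given $Y$, and let $V$ be the isometry $y\mapsto vy^T$ from $\mathbb R^k$ to $\mathbb R^{q\times k}$. Then for some $t=t_N\in[\tau,2\tau]$ we have $\mathbb E\operatorname{tr}\Omega^2=O(q)$ and

$$\mathbb E\left|\mathbb E[F(x^Tv)\mid Y,v]-\hat F(V^Ta,V^T\Omega V)\right|\to0. \tag{11}$$

*Proof.* Let the matrices $\kappa_l$ be the slices of the third central moment tensor of $x$ given $Y$. Then $\kappa_l=\partial\Omega/\partial Y_l$. As $t$ varies, the localisation equation is $d\Omega=\sum_l\kappa_l\,d\tilde W_l-\Omega^2dt$, where $\tilde W$ is a Brownian motion.

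The process $\operatorname{tr}\Omega+2\log\det(I+\Omega)$ is non-negative and starts at $O(q)$. With $R=(I+\Omega)^{-1}$, Itô's formula shows that its drift is at most $-\operatorname{tr}\Omega^2-\sum_l\operatorname{tr}(R\kappa_lR\kappa_l)$. Hence for some $t\in[\tau,2\tau]$,

$$\mathbb E\operatorname{tr}\Omega^2+\mathbb E\sum_l\operatorname{tr}(R\kappa_lR\kappa_l)=O(q). \tag{12}$$

For $L\ge1$ put $R_L=(I+\Omega/L)^{-1}$ and $U=V^T\Omega R_LV$. Since $0\le\Omega-\Omega R_L\le\Omega^2/L$ and $\|\mathbb EVV^T\|\le K/q$, we have $\mathbb E|V^T\Omega V-U|=O(1/L)$.

Write $Y=Vy+Y^\perp$ with $y=V^TY$. The derivative of $\Omega R_L$ with respect to $Y$ is the tensor $(R_L\kappa_lR_L)_l$, which does not involve $v$. Its mean square norm is $O(L^2q)$, by (12) and $R_L^2\le LR$. The entries of $\nabla_yU$ are contractions of its $k^3$ blocks with $v^{\otimes3}$, so (10) gives $\mathbb E|\nabla_yU|^2=O(L^2\varepsilon_N)$. Letting $L\to\infty$ slowly, we obtain

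$$\mathbb E|V^T\Omega V-U|+\mathbb E|\nabla_yU|\to0. \tag{13}$$

Now condition on $v$ and $Y^\perp$, and let $\pi$ be the conditional law of $z=x^Tv$. Then $y$ is $tz$ plus independent Gaussian noise of covariance $tI$. Put

$$\ell(y)=\log\int e^{y\cdot z-t|z|^2/2}\,\pi(dz).$$

The density of $y$ is $(2\pi t)^{-k/2}e^{\ell(y)-|y|^2/2t}$. Given $y$, the cumulant generating function of $z$ is $\ell(y+\cdot)-\ell(y)$, so $V^T\Omega V=\nabla^2\ell(y)$.

Since $\mathbb E|z|^2=O(1)$, Markov's inequality reduces (11) to the case of a deterministic sequence $(\pi,t,U)$ which satisfies (13) and for which $\pi$ has bounded second moment. Pass to a subsequence on which $t$ converges and $\pi$ converges weakly. Then $\ell$ and its derivatives converge locally uniformly, and the density of $y$ converges to a positive density. By (13), $U$ tends to the limiting $\nabla^2\ell$ and $\nabla U$ tends to zero, both locally in $L^1$. The limiting $\ell$ is therefore quadratic, so the limiting law of $z$ given $y$ is Gaussian, possibly degenerate. Bounded convergence gives (11). ∎

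Let $\varphi(\lambda)=\lambda-1-\log\lambda$, and define

$$\Gamma(F)=\sup_{a,\,\Sigma>0}\left[\log\hat F(a,\Sigma)-\tfrac12\alpha\operatorname{tr}\varphi(\Sigma)\right]. \tag{14}$$

In the next two propositions $v_1,\ldots,v_N$ are independent copies of a diffuse vector, $q/N\to\alpha$, and $\delta>0$ is arbitrary.

*Proposition 1.* Let $F$ be positive, bounded and Lipschitz on $\mathbb R^k$, and let $\mathscr Z=\int\prod_iF(x^Tv_i)\,\gamma(dx)$. Then $\mathscr Z\le e^{N(\Gamma(F)+\delta)}$ is overwhelmingly likely.

*Proof.* Since $\Gamma(F+\epsilon)\le\log(e^{\Gamma(F)}+\epsilon)$, we may suppose that $\log F$ is bounded. By the bounded differences inequality it then suffices to bound $\mathbb E\log\mathscr Z$.

Given the $v_i$, draw $x$ from the measure $\mathscr Z^{-1}\prod_iF(x^Tv_i)\gamma(dx)$. Let $\mathscr D$ be the relative entropy of the marginal law of $x$ with respect to $\gamma$, and let $\mathscr I$ denote mutual information. Then

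$$\mathbb E\log\mathscr Z=N\,\mathbb E\log F(x^Tv_1)-\mathscr I(x;v_1,\ldots,v_N)-\mathscr D. \tag{15}$$

We have $\mathscr D=O(N)$, and hence $\mathbb E|x|^2\le4\mathscr D+2qk\log2=O(q)$. Apply the lemma to $x$ and $v/|v|$, where $v$ is a fresh copy. The observation $Y$ satisfies $\mathscr I(x;Y)\le t\,\mathbb E|x|^2/2\le K\tau N$, with $K$ independent of $\tau$.

The $v_i$ are independent, and $Y$ depends on them only through $x$. Therefore

$$\mathscr I(x;v_1,\ldots,v_N)\ge N\mathscr I(x;v_1)\ge N\mathscr I(x;v_1\mid Y)\qquad N\mathscr I(v_1;Y)\le\mathscr I(x;Y).$$

Conditioning on $Y$ raises the mean relative entropy of $x$ by $\mathscr I(x;Y)$, and Gaussians maximise entropy at given covariance. Thus $\mathscr D\ge\frac12\mathbb E\operatorname{tr}\varphi(\Omega)-K\tau N$.

For a fixed vector $v$, let $F_Y(v)$ be the average of $F(x^Tv)$ over the law of $x$ given $Y$. The Gibbs variational inequality gives

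$$\mathbb E\log F(x^Tv_1)-\mathscr I(x;v_1\mid Y)\le\mathbb E\log F_Y(v_1).$$

Since $\mathscr I(v_1;Y)\le K\tau$, Pinsker's inequality lets us replace $v_1$ on the right by the fresh copy $v$, at a cost $O(\sqrt\tau)$. Normalising $v$ costs $o(1)$. From (11) and (15) we obtain, for $\tau\le1$,

$$N^{-1}\mathbb E\log\mathscr Z\le\mathbb E\log\hat F(V^Ta,V^T\Omega V)-\frac{1}{2N}\mathbb E\operatorname{tr}\varphi(\Omega)+O(\sqrt\tau)+o(1). \tag{16}$$

Let $\varphi_\eta$ be $\varphi$ with its graph over $[0,\eta]$ replaced by the tangent at $\eta<1$. It is convex, grows linearly, and satisfies $0\le\varphi_\eta\le\varphi$. By Jensen's inequality,

$$q\,\mathbb E\operatorname{tr}\varphi_\eta(V^T\Omega V)\le\mathbb E\operatorname{tr}[\varphi_\eta(\Omega)(M\otimes I_k)]\le\mathbb E\operatorname{tr}\varphi(\Omega)+o(q).$$

The last step uses the Cauchy–Schwarz inequality, (9) and $\mathbb E\operatorname{tr}\Omega^2=O(q)$. As $\log F$ is bounded, replacing $\varphi$ by $\varphi_\eta$ does not change (14) when $\eta$ is small. So (16) is at most $\Gamma(F)+O(\sqrt\tau)+o(1)$, and $\tau$ is arbitrary. ∎

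We next allow an arbitrary shift at each neuron, and show that a suitable constant shift attains the bound. Many replicas are used to obtain uniformity, as in Subag [20]. The lower bound combines planting [1] with Frieze's use of concentration [12].

*Proposition 2.* Let $F$ be a finite positive combination of translates of $e^{-rt^2/2}$ on $\mathbb R$. For $y\in\mathbb R^N$ put $\mathscr Z(y)=\int\prod_iF(y_i+v_i\cdot x)\,\gamma(dx)$. Let $(a,\lambda)$ attain the supremum in (14). Then it is overwhelmingly likely that

$$e^{N(\Gamma(F)-\delta)}\le\mathscr Z(a,\ldots,a)\le\sup_y\mathscr Z(y)\le e^{N(\Gamma(F)+\delta)}. \tag{17}$$

The lower bound persists if $x$ is restricted to any prescribed set $E$ with $\gamma_\lambda(E)\ge\frac12$, where $\gamma_\lambda$ is the centred Gaussian measure of covariance $\lambda I$.

*Proof.* The function $\log\mathscr Z(y)+r|y|^2/2$ is convex. Bounding it below by a tangent plane and integrating gives, for every $k$,

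$$\sup_y\mathscr Z(y)^k\le\left(\frac{kr}{2\pi}\right)^{N/2}\int\mathscr Z(y)^k\,dy=\int\prod_iF_k(x^Tv_i)\,\gamma(dx)$$

where $x$ now has $k$ columns and $F_k(z)=(kr/2\pi)^{1/2}\int\prod_{l\le k}F(t+z_l)\,dt$.

Let $z$ be Gaussian with covariance $\Sigma$, and let $\lambda_l$ be the variance of $z_l$ given $z_1,\ldots,z_{l-1}$. The corresponding conditional mean of $F(t+z_l)$ is at most $\exp[\Gamma(F)+\alpha\varphi(\lambda_l)/2]$. Also $\sum_l\varphi(\lambda_l)\le\operatorname{tr}\varphi(\Sigma)$, because $\lambda_l\le\Sigma_{ll}$ and $\prod_l\lambda_l=\det\Sigma$. Integrating over $z_k,\ldots,z_2$ and then $t$, we find $\Gamma(F_k)\le(k-1)\Gamma(F)+O(\log k)$. Proposition 1, with $k$ large, gives the upper bound.

For the lower bound, draw $x$ from $\gamma_\lambda$. Functions of $v\cdot x$ and of $v'\cdot x$ have correlation at most $|v\cdot v'|/|v||v'|$ in absolute value. By (9) and Chebyshev's inequality, with $\gamma_\lambda$-probability tending to one,

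$$|x|^2=\lambda q+o(q)\qquad\mathbb E_vF(a+v\cdot x)=\hat F(a,\lambda)+o(1)\qquad\mathbb E_ve^{(v\cdot x)^2/8\lambda}\le2. \tag{18}$$

Similarly, the matrix $q\,\mathbb E_v[F(a+v\cdot x)vv^T]$ has total variance at most $Kq^2\mathbb E|v\cdot v'|^3=o(q)$. Its mean is within $o(1)$ of $\hat F(a,\lambda)M$ in operator norm.

Let $P_x$ be the law of $v$ reweighted by $F(a+v\cdot x)$. It follows that there is a set $E'\subset E$ with $\gamma_\lambda(E')\ge\frac13$ on which (18) holds and the laws $P_x$ are uniformly diffuse. Let $\mathscr Z'$ be $\mathscr Z(a,\ldots,a)$ with $x$ restricted to $E'$. On $E'$ we have $d\gamma/d\gamma_\lambda=e^{-q\varphi(\lambda)/2+o(q)}$, so $\mathbb E\mathscr Z'=e^{N\Gamma(F)+o(N)}$.

Reweighting the law of $(v_1,\ldots,v_N)$ by $\mathscr Z'/\mathbb E\mathscr Z'$ produces a mixture of the product laws $P_x^{\otimes N}$. Proposition 1 applies to each of them. Under the reweighted law, $\mathscr Z'<\frac12\mathbb E\mathscr Z'$ has probability at most $\frac12$. So for any $\epsilon>0$ the event

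$$\tfrac12\mathbb E\mathscr Z'\le\mathscr Z'\le e^{N(\Gamma(F)+\epsilon)}$$

has reweighted probability at least $\frac13$ for large $N$. Undoing the reweighting gives

$$\mathbb P(\mathscr Z'\ge\tfrac12\mathbb E\mathscr Z')\ge e^{-o(N)}. \tag{19}$$

Inserting the $i$th factor changes $\log\mathscr Z'$ by $\Delta_i=\log\langle F(a+v_i\cdot x)\rangle$, where $\langle\cdot\rangle$ is an average over $E'$ which is independent of $v_i$. Jensen's inequality gives $|\Delta_i|\le K+K\langle(v_i\cdot x)^2\rangle$. By (18), $\Delta_i$ has a bounded exponential moment given the other vectors. The martingale differences of $\log\mathscr Z'$ therefore have bounded conditional exponential moments. By Bernstein's inequality, $|\log\mathscr Z'-\mathbb E\log\mathscr Z'|\le\delta N/3$ is overwhelmingly likely. Together with (19), this proves the lower bound. ∎

We now return to the network and prove theorem 1. Let $v=q^{-1/2}(C^+)^{1/2}\zeta$, regarded as a vector in the $q$-dimensional range of $C$. Then $q\,\mathbb Evv^T=I$. By (2), $|v|^2\to1$ in probability, and hence in mean, since $\mathbb E|v|^2=1$. Also

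$$q\,\mathbb E\big[|v\cdot v'|^3;\ |v|,|v'|\le2\big]\le\delta+64\,q\,\mathbb P(|v\cdot v'|>\delta)$$

for every $\delta$, so the left side tends to zero. Thus we can discard a set of *bad* values of $v$, with $\mathbb E[1+|v|^2;\text{bad}]\to0$, in such a way that the conditional law on the remaining values is diffuse.

With probability tending to one, $\sum_{\text{bad }i}(1+|v_i|^2)=o(N)$. We condition on the bad neurons and their bits, subject to this bound. Then (17) still holds. Indeed, the bad factors contribute at most $e^{o(N)}$. They contribute at least $e^{-o(N)}$ on the set $E$ where $\sum_{\text{bad}}(v_i\cdot x)^2\le2\lambda\sum_{\text{bad}}|v_i|^2$, and $\gamma_\lambda(E)\ge\frac12$.

Fix $\mu$, and multiply $S_i$ and $v_i$ by $\xi_i^\mu$. This preserves (9). The field becomes uniform, and $J$ becomes the projection onto the column space of the matrix $X$ with rows $v_i$. This space contains $\mathbf 1=(1,\ldots,1)$. For $r>0$ put

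$$Q_r=(I+rXX^T)^{-1}\qquad\mathscr W(y)=\sum_S\exp\left[h\,\mathbf 1\cdot S-\tfrac12\beta(S-y)\cdot Q_r(S-y)\right].$$

We claim that for every real $t$ and every $L>0$,

$$\log\mathscr W(t\mathbf 1)\le\log Z^\mu\le\sup_y\log\mathscr W(y)+\tfrac12L\operatorname{tr}JQ_r+\beta N/2L. \tag{20}$$

The first inequality holds because $I-J\le Q_r$ and $(I-J)\mathbf 1=0$. This is where the stored pattern enters. For the second, average $\mathscr W(y)$ over a centred Gaussian $y$ of covariance $LJ/\beta$. On the kernel of $J$ we have $Q_r=I$ and $y=0$. An eigenvector of $Q_r$ in the range of $J$, with eigenvalue $\theta$ and along which $S$ has component $z$, contributes the factor

$$(1+L\theta)^{-1/2}\exp[-\beta\theta z^2/2(1+L\theta)]\ge\exp[-L\theta/2-\beta z^2/2L].$$

Multiplying these factors proves (20).

Gaussian integration gives $\mathscr W(y)=(\det Q_r)^{-1/2}\mathscr Z(y\sqrt{\beta/r})$, where $\mathscr Z$ is formed from

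$$F(t)=\sum_{S=\pm1}\exp\left[hS-\tfrac12(\sqrt r\,t-\sqrt\beta\,S)^2\right].$$

Moreover, $(\det Q_r)^{1/2}$ is $\mathscr Z(0)$ for $F_0(t)=e^{-rt^2/2}$, whose optimal shift is zero. So (17) evaluates both factors. We use

$$\log\sum_{S=\pm1}e^{hS-\beta j(S-t)^2/2}=\max_m\left[s(m)+hm-\tfrac12\beta j\left(1-m^2+(m-t)^2\right)\right] \tag{21}$$

and substitute $j=1/(1+r\lambda)$ in (14). The result is

$$\Gamma(F)=K_\alpha-\frac\alpha2\log r+\max_{m,j}\left[s(m)+hm-\frac{\beta j(1-m^2)+D(j)}2-\frac{\alpha(1-j)}{2rj}\right]$$

where $K_\alpha$ depends only on $\alpha$. Omitting the three terms which contain $m$ gives $\Gamma(F_0)$. As $r\to\infty$, therefore,

$$\Gamma(F)-\Gamma(F_0)\to\mathscr P(\beta,h)\qquad\Gamma(F_0)+\tfrac12\alpha\log r\to K_\alpha. \tag{22}$$

If $\sigma_1,\ldots,\sigma_q$ are the eigenvalues of $X^TX$, then

$$\operatorname{tr}JQ_r\le\sum_l\frac1{1+r\sigma_l}\le2\sum_l\log\frac{2+r\sigma_l}{1+r\sigma_l}=2q\log2+2\log\frac{\det Q_r}{\det Q_{r/2}}.$$

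By (17) and (22), this is an arbitrarily small fraction of $N$ when $r$ is large. We choose $L$ large and then $r$ large in (20). Under our conditioning, which does not involve $\mu$, it follows that

$$\left|N^{-1}\log Z^\mu-\mathscr P(\beta,h)\right|\le\delta \tag{23}$$

is overwhelmingly likely, uniformly in $\mu$.

It remains to treat all patterns at once. Every spin configuration in the span contributes $1$ to (3) at $h=0$, while $\mathscr P(\beta,0)\to0$ as $\beta\to\infty$. Hence, with probability tending to one, *the span contains only $e^{o(N)}$ spin configurations*.

Give the patterns the distance $\mathbb P(\zeta^\mu\ne\zeta^\nu)$, and take a maximal $\eta$-separated family. It has $e^{o(N)}$ members. Otherwise, along a subsequence, we could select $\lceil e^{bN}\rceil$ of them with $b<\eta/2$. Two of these coincide on all neurons with probability at most $e^{-\eta N}$, so with high probability they would all be distinct, a contradiction. Thus (23) holds for the whole family simultaneously.

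A function in a $q$-dimensional function space is determined by its values at $q$ suitable points, so there are at most $2^q$ distinct variables $\zeta^\mu$. The probability that some two at distance at most $\eta$ differ on $\delta N$ neurons is at most $4^q2^N\eta^{\delta N}$, which tends to zero for small $\eta$. Changing the direction of the field on $\delta N$ neurons changes $\log Z^\mu$ by at most $2|h|\delta N$. This proves theorem 1.

Theorem 2 follows by varying the field. For $\beta<\beta_c$ we have $\mathscr P(\beta,h)=\mathscr P(\beta,0)+o(h)$. For $h>0$,

$$G(m^\mu>\delta)\le e^{-h\delta N}Z^\mu(\beta,h)/Z^\mu(\beta,0).$$

Taking $h$ small and summing over the $e^{o(N)}$ distinct patterns and their negatives gives ($a$). For $\beta>\beta_c$ we have $\mathscr P(\beta,h)=\mathscr P(\beta,0)+m_+|h|+o(h)$. Comparing the fields $0$, $h$ and $2h$ in the same way shows that, in a small field $h>0$, the event $|m^\mu-m_+|\le\delta$ has Gibbs probability at least $\frac12$. In zero field it then has probability at least $\frac12e^{-2hN}$, which gives ($b$).

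Finally we prove theorem 3. Let $\Xi$ be the $N\times p$ matrix of patterns. With probability tending to one, the spectrum of $\Xi^T\Xi/N$ lies within $o(1)$ of $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$ [4]. The Marchenko–Pastur law [14] then gives $N^{-1}\log\det(\Xi^T\Xi/N)\to-\alpha-(1-\alpha)\log(1-\alpha)$. Introduce a joint weight for $S$ and $x\in\mathbb R^p$:

$$w(S,dx)=\Lambda\,e^{-\beta|S-\Xi x|^2/2}dx\qquad\Lambda=(\beta N/2\pi e)^{p/2}(1-\alpha)^{-(N-p)/2}. \tag{24}$$

On the event just described, its marginal in $S$ is the zero-field weight in (3), up to a common factor $e^{o(N)}$. Given $S$, the vector $x$ is Gaussian with bounded mean and covariance $(\beta\Xi^T\Xi)^{-1}=O(1/N)$. We may therefore restrict attention to $|x|\le K$.

The volume of the ball $\beta|x|^2\le\sigma$, multiplied by $\Lambda$, is $\vartheta(\sigma)^Ne^{o(N)}$, where

$$\vartheta(\sigma)=(\sigma/\alpha)^{\alpha/2}(1-\alpha)^{-(1-\alpha)/2}=j^{-1/2}e^{-D(j)/2}\qquad j=1/(1+\sigma).$$

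Put $f(t)=\sum_{S=\pm1}e^{-\beta(S-t)^2/2}$ and $\Theta(t,\sigma)=\vartheta(\sigma)\hat f(t,\sigma/\beta)$. By (21),

$$\log\Theta(t,\sigma)=\max_m\left[s(m)-\tfrac12\beta j\left(1-m^2+(m-t)^2\right)-\tfrac12D(j)\right]. \tag{25}$$

Let $\sigma_+$ correspond to the minimiser in (4) at $c=\beta(1-m_+^2)$. Since $D''>0$ and $\Phi''(m_+)<0$, the bracket in (25) has a non-degenerate local maximum at $m=t=m_+$, $\sigma=\sigma_+$. It is strictly concave in $m$. Hence $\Theta$ has a non-degenerate local maximum $\Theta_+=e^{\Phi(m_+)}$ at $(m_+,\sigma_+)$. For $\beta>\beta_c$, its only global maxima are $(\pm m_+,\sigma_+)$.

Let $x^\#$ be obtained from $x$ by keeping the $\lceil\sqrt N\rceil$ coordinates of largest modulus, and put $\sigma_x=\beta|x-x^\#|^2$. The remaining coordinates are uniformly small, so the central limit theorem applies uniformly to $\zeta\cdot(x-x^\#)$. The choice of $x^\#$ contributes only $e^{o(N)}$ to volumes. Slicing according to $\sigma_x$, we obtain for any set $\mathscr S$ of configurations, possibly depending on $\Xi$, and any set $\mathscr X$ in the ball $|x|\le K$,

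$$\mathbb E\,w(\mathscr S\times\mathscr X)\le e^{o(N)}\sup_{x\in\mathscr X}\left[\mathbb E\Theta(\zeta\cdot x^\#,\sigma_x)+o(1)\right]^N\mathbb P_x(\mathscr S). \tag{26}$$

Under $\mathbb P_x$ the pairs $(\zeta_i,S_i)$ are independent, with law proportional to $e^{-\beta(S_i-\zeta_i\cdot x)^2/2}$.

Let $\mathbf e^\mu$ be a coordinate vector, and put $d_\mu(x)=|x^\#-m_+\mathbf e^\mu|+|\sigma_x-\sigma_+|$. When $d_\mu$ is small, the $\mathbb P_x$-mean of $S_i\zeta_i^\mu$ is close to $\tanh(\beta jm_+)=m_+$. For $\nu\ne\mu$ the mean of $S_i\zeta_i^\nu$ is $O(|x_\nu|)$, as one sees by reversing $\zeta_i^\nu$. Hoeffding's inequality therefore gives

$$\mathbb P_x\big(S\notin R_\mu(\delta/2)\big)\le e^{-bN}\quad\text{when }d_\mu(x)\text{ is below a constant depending on }\delta. \tag{27}$$

For part ($a$), let $\mathscr S$ be the complement of the union of the $\pm R_\mu(\delta)$. By theorem 1 and Markov's inequality, it suffices to show that (26) is exponentially smaller than $\Theta_+^N$. If it is not, then along a subsequence there are vectors $x$ with $\mathbb E\Theta(\zeta\cdot x^\#,\sigma_x)\to\Theta_+$ and $\mathbb P_x(\mathscr S)\ge e^{-o(N)}$. Thus $\sigma_x\to\sigma_+$, and $|\zeta\cdot x^\#|\to m_+$ in probability.

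All moments of $\zeta\cdot x^\#$ are bounded. Its second and fourth moments are $|x^\#|^2$ and $3|x^\#|^4-2\sum_\mu(x_\mu^\#)^4$, so $|x^\#|^2\to m_+^2$ and $\sum_\mu(x^\#_\mu)^4\to m_+^4$. This forces $x^\#=\pm m_+\mathbf e^\mu+o(1)$ for some $\mu$, contradicting (27).

For part ($b$) we need a lower bound at a maximum which may be only local. Write $m=m_+$, $c=\beta(1-m^2)$ and $u=u(c)=(1-m^2)A$. We claim that two spins, each with mean $m$ and with correlation coefficient $\rho$, have mutual information

$$\mathscr I\ge\tfrac12u\rho^2\ge2\Psi(c)-\Psi(c(1+\rho))-\Psi(c(1-\rho)). \tag{28}$$

The relative entropy of a spin of mean $m'$ with respect to one of mean $m$ is at least $A(m'-m)^2/2$ [18]. Averaging this over $m'=m+\rho(S-m)$ gives the first inequality.

For the second, note that at $m_+$ we have $1-u=B$, $B-\alpha=AB/\beta$ and $\alpha\beta/B^2\le dA/dB$. Hence

$$\frac{\alpha u}{(1-u)(1-\alpha-u)}\le(1-m^2)\frac{dA}{dB}=\frac{B}{2m^2\,dB/d(m^2)}\le\frac12$$

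because $B$ is convex in $m^2$ and vanishes at zero. The left side increases with $u$, so (6) gives $u(c(1-t))\le u\,(1-t)^{2/3}$ for $0\le t<1$. Also $u(c(1+t))\ge u$. The right side of (28) is therefore at most

$$\frac u2\int_0^{|\rho|}\left[(1-t)^{-1/3}-1+t\right]dt.$$

The integral is a power series in $|\rho|$ with positive coefficients, which starts at $\rho^2$ and equals $1$ at $|\rho|=1$. It is thus at most $\rho^2$, and (28) follows.

Change signs so that $\xi^\mu=\mathbf 1$, and write $x=m\mathbf e^\mu+z$. Let $\mathscr X_0$ be the set where $\max_\nu|z_\nu|\le N^{-1/3}$ and $|z|$ is within $1/N$ of $(\sigma_+/\beta)^{1/2}$. It fills almost all of this spherical shell. Let $w_0$ be the weight of the pairs with $x\in\mathscr X_0$ and $|\mathbf 1\cdot S-Nm|\le1$. The central limit theorem gives $\mathbb Ew_0=\Theta_+^Ne^{o(N)}$.

In $\mathbb Ew_0^2$, the cosine $\omega$ between the two vectors $z$ has density proportional to $(1-\omega^2)^{(p-3)/2}$ on the full shell. Their Gram matrix, multiplied by $\beta$, has eigenvalues $\sigma_+(1\pm\omega)+o(1)$. Put $j_\pm=1/(1+\sigma_+(1\pm\omega))$. Applying the two-dimensional central limit theorem and summing over the empirical law of the two spins, we find

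$$N^{-1}\log\mathbb Ew_0^2\le\sup_{\rho,\omega}\Big\{2s(m)-\mathscr I-\tfrac12\sum_\pm\left[c(1\pm\rho)j_\pm+D(j_\pm)\right]\Big\}+o(1).$$

By (4) and (28) this is at most $2\Phi(m)+o(1)$. The Paley–Zygmund inequality gives $\mathbb P(w_0\ge\frac12\mathbb Ew_0)\ge e^{-o(N)}$. The larger weight $w(x\in\mathscr X_0)=\Lambda\int_{\mathscr X_0}\prod_if(m+\zeta_i\cdot z)\,dx$ obeys the concentration bound proved after (19), since $\zeta\cdot z$ is uniformly subgaussian. So for every $\epsilon>0$ it is overwhelmingly likely that

$$w(x\in\mathscr X_0)\ge\Theta_+^Ne^{-\epsilon N}. \tag{29}$$

We now surround $\mathscr X_0$ by a barrier. The function $\psi(x)=|z^\#|+\big||z|-(\sigma_+/\beta)^{1/2}\big|$ is $2$-Lipschitz and is $o(1)$ on $\mathscr X_0$. While it is small, it is comparable to $d_\mu(x)$, up to $o(1)$. Expand $\Theta$ about its non-degenerate maximum, using evenness in $t$ and bounding the remainder by $\mathbb E|\zeta\cdot y|^3\le3|y|^3$. This gives

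$$\mathbb E\Theta(\zeta\cdot x^\#,\sigma_x)\le\Theta_+-b\,\psi(x)^2+o(1)$$

for small $\psi$. Fix a small $\eta$. By (26), (27) and Markov's inequality, it is overwhelmingly likely that $w(\psi\le\eta)\le\Theta_+^Ne^{\epsilon N}$ and

$$w(\eta<\psi\le2\eta)+w\big(\psi\le\eta,\ S\notin R_\mu(\delta/2)\big)\le\Theta_+^Ne^{-bN}. \tag{30}$$

Let $\chi(S)$ be the conditional probability of $\psi\le\eta$ given $S$, and define $R'_\mu=\{S\in R_\mu(\delta):\chi(S)\ge\frac14\}$. One spin flip translates the conditional law of $x$ by at most $2\sqrt\beta$ standard deviations. Hence there is a constant $\chi_1<1$ such that $\chi(S)\le\chi_1$ whenever $S$ or one of its neighbours has $\chi<\frac14$. For such $S$, the Gaussian isoperimetric inequality shows that $\eta<\psi\le2\eta$ has conditional probability at least $b\chi(S)$.

By (30), the configurations outside $R'_\mu$ therefore contribute a negligible part of $w(\psi\le\eta)$. The weight of $R'_\mu$ is at most $4w(\psi\le\eta)$, so by (29) it is $\Theta_+^Ne^{o(N)}$.

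Let $\partial R'_\mu$ consist of the configurations which can leave $R'_\mu$ in one flip. Each of them either has $\frac14\le\chi\le\chi_1$ or lies outside $R_\mu(\delta/2)$. By (30) again, $G(\partial R'_\mu)/G(R'_\mu)$ is exponentially small. Since $G$ is stationary, the probability of leaving $R'_\mu$ within $n$ steps is at most $n$ times this ratio. A union bound over $\mu$ completes the proof of theorem 3.

Some condition such as (2) is needed. If each neuron picks one of $q$ equally likely points and we store all sign functions of these points, the first half of (2) holds but the second fails. The span then contains exponentially many spin configurations, and the conclusion of theorem 1 is false. We have not treated correlations between different neurons, the metastable spin-glass states, or the dynamics for $\beta\le\beta_M$.

The model is solvable because a stored pattern lies exactly in the kernel of $I-J$. Moving along it shifts every neuron by the same amount at no cost in energy, and proposition 2 shows that no other choice of shifts does better, even one adapted to the disorder. This is why no spin-glass order parameter appears in (5), however low the temperature.

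For the same reason the answer is insensitive to the training set. Berryman *et al* showed that the learned couplings depend only on the span of the patterns. Under our assumptions, *the free energy depends only on the dimension of that span*. Biased, hierarchical and highly redundant patterns all acquire equilibrium retrieval states at the same temperature, and with the same overlap, as independent ones.
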